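# The oracle complexity of minimizing a maximum of unknown convex functions under block Hölder continuity

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the minimization of the maximum of $m$ convex functions when only the value and one subgradient of the maximum can be computed. Each function has a blockwise Hölder continuous gradient, with its own constants and exponents. We show that the complexity is governed by an explicit number $\mathcal N$, obtained by adding the block descent iteration bounds of the $m$ functions. Given a bound $R$ on the distance to a solution, a deterministic method finds an $\epsilon$-minimizer with $\mathcal O(m\Lambda^2+\mathcal N\sqrt{\log(2+\mathcal N)})$ oracle calls, where $\Lambda$ is logarithmic in $R/\epsilon$ and in the size of the gradients. It needs neither $m$, nor the blocks, nor the Hölder constants. The square root of the logarithm disappears if the functions share their constants and $m$ is known. Conversely, when the blocks are large, every randomized method needs $\max\{m-1,\lfloor\mathcal N/320\rfloor\}$ calls. For $L$-Lipschitz gradients, $\mathcal N$ has order $\sqrt{mLR^2/\epsilon}$, whereas earlier bounds multiply the accelerated rate by $m$. The upper bounds extend from the maximum to all convex nondecreasing outer functions that are 1-Lipschitz in the sup-norm.

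**Keywords:** Finite minimax problems, Hölder continuity, cutting-plane methods, oracle complexity, lower bounds

## 1 Introduction

We are concerned with the problem

$$\min\ f(x)=\Phi\big(f_1(x),\dots,f_m(x)\big)\quad\text{s.t.}\quad x\in\mathbb R^n, \tag{1}$$

where the *pieces* $f_j:\mathbb R^n\to\mathbb R$ are convex and differentiable, and $\Phi:\mathbb R^m\to\mathbb R$ is convex, nondecreasing in each argument, and 1-Lipschitz in the sup-norm. The main example is $f=\max_j f_j$. Others are averages of the largest pieces and, after scaling, exact penalty functions. The structure is hidden: an oracle call at $x$ returns $f(x)$ and an arbitrary subgradient of $f$ at $x$.

In [2], Amaral, Andreani, Secchin and Silva analyze a block coordinate descent (BCD) method for a differentiable function, possibly nonconvex, whose blocks have different Hölder exponents. With a descent test based on the tolerance $\tau$, it reaches a $\tau$-stationary point in $\mathcal O(\tau^{-(1+\beta)/\beta})$ iterations, where $\beta$ is the smallest exponent. For nonconvex functions this exponent is optimal once the dimension is large enough [20]. The analysis does not survive taking a maximum. For instance, no coordinate step from the origin decreases $\max\{x_1-2x_2,\,x_2-2x_1\}$, although both pieces are linear and the origin is not a minimizer. We ask what the blockwise regularity of the pieces is worth in this situation.

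If the structure is visible, the scheme in [14, Section 2.3] minimizes a maximum of convex functions with $L$-Lipschitz gradients in $\mathcal O(\sqrt{LR^2/\epsilon})$ iterations. Each iteration evaluates all $m$ gradients. Sums and compositions of functions with different Hölder exponents are treated in [7, 21], with access to the components in the case of compositions. In [5], values and gradients of the individual pieces are both counted, and the bounds are polynomial in the Lipschitz constant of $f$.

For hidden structure, a local linear rate for maxima of smooth strongly convex functions was obtained in [9]. In [19], a bundle-level method was shown to converge linearly on piecewise smooth functions with quadratic growth $\mu$, with a bound of order $m(L/\mu)\log(1/\epsilon)$. In [11], acceleration reduces this to $m\sqrt{L/\mu}\,\log(1/\epsilon)$. These last two works cover more general piecewise smooth functions than finite maxima. To our knowledge, they also give the best previous bounds of this type for finite maxima.

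In this work, we prove that the factor $m$ in front of the accelerated rate can be replaced by $\sqrt m$, and that the resulting term $\sqrt{mLR^2/\epsilon}$ is optimal in high dimension. This is a special case of a formula for arbitrary block constants and exponents. Let $\phi_j(\tau)$ be the decrease that one block step guarantees on $f_j$ when $\|\nabla f_j\|\ge2\tau$; it is defined in Section 2. Then $\epsilon/\phi_j(\tau)$ is an iteration bound of the type proved in [2]. The complexity of (1) is governed by the number $\mathcal N$ at which the sum of these bounds meets the classical bound for the subgradient method:

$$\mathcal N=\sum_{j=1}^m\frac{\epsilon}{\phi_j(\tau)}=\frac{R^2\tau^2}{\epsilon^2}.$$

Several ingredients come from earlier work.

- The center-of-gravity method is classical [13]. Centers of log-concave measures have been used to obtain margin bounds in learning [6], and centers were combined with descent steps in [4].
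- Serious and null steps come from bundle methods, and averaging the query point with a stored point comes from [1].
- Our measure estimate follows the chaining approach to Gaussian small-ball probabilities [17].
- The lower bound uses local smoothing [8] and hidden random directions [18].

The new element is a hierarchy of stored points, under which each piece is charged only as often as its own regularity requires.

### 1.1 Summary of our contributions

Let $G$ bound the gradients of the pieces at the initial point and at a solution, and let $\Lambda=1+\log_+(GR/\epsilon)$. For convex pieces satisfying the block Hölder condition of [2], we obtain:

- a deterministic method that uses $\mathcal O(m\Lambda^2+\mathcal N\sqrt{\log(2+\mathcal N)})$ calls, knowing only $R$ and $\epsilon$ (Theorem 6 and Remark 1);
- the bound $\mathcal O(m\Lambda^2+\mathcal N)$ when the pieces share their constants and $m$ is known (Theorem 6);
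- for Lipschitz gradients, quadratic growth and known constants, a bound of order $(m\Lambda'+\sqrt{mL/\mu})\log(1/\epsilon)$, with $\Lambda'$ logarithmic (Corollary 7);
- for $\Phi=\max$ and large blocks, the lower bound $\max\{m-1,\lfloor\mathcal N/320\rfloor\}$ for all randomized methods, even if the oracle identifies the active piece (Theorem 9).

These results count oracle calls. The work between calls is discussed in Section 2.2.

### 1.2 Notation and organization of the paper

We use the Euclidean inner product and norm, natural logarithms unless indicated, and $\log_+t=\max\{0,\log t\}$. The variables form $q$ blocks of sizes $n_1,\dots,n_q$. The matrix $U_i$ embeds block $i$ in $\mathbb R^n$, and $\nabla_{(i)}=U_i^T\nabla$. The optimal value of (1) is $f^*$, and

$$D_j(x,y)=f_j(x)-f_j(y)-\langle\nabla f_j(y),x-y\rangle\ge0.$$

All constants hidden in $\mathcal O(\cdot)$ and $\Theta(\cdot)$ are absolute.

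Section 2 describes and analyzes the method. Section 3 contains the lower bound, and Section 4 lists the questions that remain.

## 2 A multilevel center-of-gravity method

Algorithm 1 is designed to reduce the optimality gap from $2\eta$ to $\eta$. It keeps a polyhedron $P$ and $J$ stored points $a_1,\dots,a_J$, which we call *anchors*.

---

**Algorithm 1** Multilevel center-of-gravity method

Let $x^0,a\in\mathbb R^n$, $R,\eta>0$, integers $N,J\ge1$, and weights $w_1,\dots,w_J>0$ be given. Let $\gamma$ be the Gaussian measure with mean $x^0$ and covariance $\sigma^2I$, where $\sigma^2=5R^2/N$. Set $P\leftarrow\mathbb R^n$, $a_\ell\leftarrow a$ for all $\ell$, and $k\leftarrow1$.

**Step 1:** Choose $z^k$ such that $\gamma(P\cap H)\ge\gamma(P)/3$ for every closed half-space $H$ containing $z^k$.

**Step 2:** Call the oracle at

$$y^k=\frac{z^k+\sum_{\ell=1}^Jw_\ell a_\ell}{1+\sum_{\ell=1}^Jw_\ell},$$

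obtaining $f(y^k)$ and $g^k\in\partial f(y^k)$. If $g^k=0$, return $y^k$.

**Step 3:** For every $\ell$ such that $f(y^k)\le f(a_\ell)-2^{-\ell}\eta$, set $a_\ell\leftarrow y^k$.

**Step 4:** If Step 3 changed no anchor, set $P\leftarrow P\cap\{x:\langle g^k,x-z^k\rangle\le0\}$.

**Step 5:** If $k=N$, return the best of $a,y^1,\dots,y^N$. Otherwise, set $k\leftarrow k+1$ and go to Step 1.

---

Some comments are in order. First, Step 3 applies $J$ sufficient descent tests at once, so anchors with small $\ell$ move rarely and anchors with large $\ell$ move often. Second, an iteration in which all the tests fail is called a *cut iteration*; it keeps between $1/3$ and $2/3$ of $\gamma(P)$. Third, the cut passes through $z^k$ although the subgradient was computed at $y^k$. Lemma 3 will justify this.

We require that, for some $w_0>0$ used only in the analysis,

$$w_0\le1,\qquad w_{\ell-1}\le w_\ell\le4w_{\ell-1}\quad(1\le\ell\le J),\qquad\sum_{\ell=1}^J2^{-\ell}w_\ell\le\frac12. \tag{2}$$

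The first lemma shows that Step 1 is well defined and collects the Gaussian estimates that we need. A *slab* is a set $\{\xi:|\langle v,\xi\rangle|\le b\}$ with $b>0$. Its *ratio* is $u=\sigma\|v\|/b$, and its *cost* is $-\log\Pr(u|Z|\le1)$, where $Z$ is standard normal.

**Lemma 1.**

*(a) If $P$ is convex and $\gamma(P)>0$, the mean of $\gamma$ conditioned on $P$ is an admissible choice in Step 1.*

*(b) If $K$ is the intersection of finitely many slabs of total cost $c$, and $\|x^*-x^0\|\le R$, then $\gamma(x^*+K)\ge e^{-N/10-c}$.*

*(c) A slab of ratio $u$ costs at most $\log(3/2)+\log_+u$. It costs at most $0.05$ if $u\le1/2$.*

*Proof.* Under a log-concave probability density, every half-space containing the mean has probability at least $1/e$ [12, Lemma 5.12]. This gives (a).

Let $\gamma_0$ be the centered version of $\gamma$, and let $e=x^*-x^0$. Since $K=-K$,

$$\gamma(x^*+K)=\exp\Big(-\frac{\|e\|^2}{2\sigma^2}\Big)\int_K\cosh\frac{\langle e,\xi\rangle}{\sigma^2}\,d\gamma_0(\xi)\ge\exp(-N/10)\,\gamma_0(K).$$

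Šidák's inequality [16] states that the centered Gaussian measure of an intersection of slabs is at least the product of their measures. This gives (b).

Finally, $t\mapsto\Pr(|Z|\le t)$ is concave on $[0,\infty)$ and exceeds $2/3$ at $t=1$. Hence it is at least $\frac23\min\{1,t\}$. Together with $\Pr(|Z|\le2)>0.954$, this gives (c). □

Our regularity hypothesis is Assumption 1 of [2], imposed on each piece separately.

**Assumption 1.** *For every block $i$ and piece $j$, there are $L_{ij}>0$ and $\beta_{ij}\in(0,1]$ such that*

$$D_j(x+U_is,\,x)\le L_{ij}\|s\|^{1+\beta_{ij}}\qquad\text{for all }x\in\mathbb R^n,\ s\in\mathbb R^{n_i}.$$

For $\delta\ge0$, define

$$\omega_{ij}(\delta)=L_{ij}^{1/(1+\beta_{ij})}\,\delta^{\beta_{ij}/(1+\beta_{ij})},\qquad\omega_j(\delta)=\Big(\sum_{i=1}^q\omega_{ij}(\delta)^2\Big)^{1/2},\qquad\phi_j=\omega_j^{-1},$$

where $\omega_j^{-1}$ is the inverse function. The exponents of $\delta$ are at most $1/2$, so

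$$\omega_j(\lambda\delta)\le\sqrt\lambda\,\omega_j(\delta),\qquad\phi_j(\lambda\tau)\ge\lambda^2\phi_j(\tau)\qquad(\lambda\ge1). \tag{3}$$

To interpret $\phi_j$, suppose that $\|\nabla f_j(x)\|\ge2\tau$ and put $\delta=\phi_j(\tau)$. Some block has $\|\nabla_{(i)}f_j(x)\|\ge2\omega_{ij}(\delta)$. A steepest descent step of length $(\delta/L_{ij})^{1/(1+\beta_{ij})}$ in that block decreases $f_j$ by at least $\delta$.

**Lemma 2.** *Under Assumption 1, $\|\nabla f_j(y)-\nabla f_j(x)\|\le2\omega_j(D_j(x,y))$ for all $x,y$.*

*Proof.* Bound $f_j(x+U_is)$ from below by its linearization at $y$, and from above by Assumption 1 at $x$. With $\delta=D_j(x,y)$, this gives

$$\langle\nabla_{(i)}f_j(y)-\nabla_{(i)}f_j(x),s\rangle\le\delta+L_{ij}\|s\|^{1+\beta_{ij}}.$$

Maximize the left side over $\|s\|=(\delta/L_{ij})^{1/(1+\beta_{ij})}$, or let $s\to0$ if $\delta=0$. We obtain $\|\nabla_{(i)}f_j(y)-\nabla_{(i)}f_j(x)\|\le2\omega_{ij}(\delta)$. Now square and sum over $i$. □

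By the chain rule for convex functions [10, Theorem D.4.3.1],

$$g^k=\sum_{j=1}^mp_j^k\nabla f_j(y^k)\qquad\text{for some }p^k\in\partial\Phi\big(f_1(y^k),\dots,f_m(y^k)\big).$$

The hypotheses on $\Phi$ imply $p^k\ge0$ and $\sum_jp_j^k\le1$.

Fix a minimizer $x^*$. Let $a_\ell^k$ be the anchors used in Step 2 of iteration $k$, and put $a_0^k=x^*$. Define

$$\rho_j^k=\frac\eta2+\sum_{\ell=0}^Jw_\ell D_j(a_\ell^k,y^k),\qquad\rho^k=\sum_{j=1}^mp_j^k\rho_j^k.$$

The next lemma shows that a cut keeps $x^*$ with a margin, and that this margin pays for the linearization errors at all anchors simultaneously.

**Lemma 3.** *Suppose that (2) holds, that $k$ is a cut iteration, and that $f(y^k)>f^*+\eta$. Then $\langle g^k,z^k-x^*\rangle\ge\rho^k$.*

*Proof.* We omit the index $k$. Let $D(x)=f(x)-f(y)-\langle g,x-y\rangle$. Since $p$ is a subgradient of $\Phi$, we have $D(x)\ge\sum_jp_jD_j(x,y)\ge0$.

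Step 2 gives $z-y=\sum_{\ell\ge1}w_\ell(y-a_\ell)$, and all the tests in Step 3 failed. By (2),

$$\langle g,z-y\rangle=\sum_{\ell=1}^Jw_\ell\big[D(a_\ell)-(f(a_\ell)-f(y))\big]\ge\sum_{\ell=1}^Jw_\ell D(a_\ell)-\frac\eta2.$$

Moreover,

$$\langle g,y-x^*\rangle=D(x^*)+f(y)-f^*\ge w_0D(x^*)+\eta.$$

Adding the two inequalities and using $\sum_jp_j\le1$ proves the claim. □

We now reach the central estimate. Each piece is assigned a level $\ell_j$. The assignment appears only in the proof, so the algorithm benefits from the best one without knowing it.

**Theorem 4.** *Suppose that Assumption 1 and (2) hold, that $\|x^*-x^0\|\le R$, and that $f(a)\le f^*+2\eta$. Let*

$$\Lambda_\eta=1+\log_+\big(R\max_j\|\nabla f_j(x^*)\|/\eta\big).$$

*Suppose that $N\ge20\cdot2^J$ and that there are $\ell_1,\dots,\ell_m\in\{0,\dots,J\}$ with*

$$\omega_j\Big(\frac{\eta}{2w_{\ell_j}}\Big)\le\frac{\eta\sqrt N}{36R}\quad\text{for all }j,\qquad N\ge160\Big(m\Lambda_\eta+\sum_{j=1}^m2^{\ell_j}\Big). \tag{4}$$

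*Then Algorithm 1 returns a point at which $f\le f^*+\eta$.*

*Proof.* Suppose not. Then $f>f^*+\eta$ at $a$ and at every $y^k$, and all $N$ iterations are performed. We bound the measure of the final polyhedron $P$ in two incompatible ways.

*Upper bound.* The value $f(a_\ell)$ falls by less than $\eta$ in total, and by at least $2^{-\ell}\eta$ at each change. So $a_\ell$ changes at most $2^\ell-1$ times. At most $2^{J+1}\le N/10$ iterations are therefore not cut iterations, and

$$\gamma(P)\le(2/3)^{0.9N}\le e^{-0.36N}. \tag{5}$$

*Gradient differences.* Let $k$ be a cut iteration and $0\le\ell\le\ell_j$. By the definition of $\rho_j^k$,

$$D_j(a_\ell^k,y^k)\le\frac{2\rho_j^k}{\eta}\cdot\frac{\eta}{2w_\ell},\qquad\frac{2\rho_j^k}{\eta}\ge1.$$

Also $1\le w_{\ell_j}/w_\ell\le4^{\ell_j-\ell}$ by (2). Lemma 2, (3) and (4) give

$$\sigma\|\nabla f_j(y^k)-\nabla f_j(a_\ell^k)\|\le\frac{4\sigma\rho_j^k}{\eta}\,2^{\ell_j-\ell}\,\omega_j\Big(\frac{\eta}{2w_{\ell_j}}\Big)\le2^{\ell_j-\ell}\,\frac{\rho_j^k}{4}, \tag{6}$$

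since $4\sqrt5/36<1/4$. We decompose

$$g^k=r^k+\sum_{j=1}^mp_j^k\Big[\nabla f_j(x^*)+\sum_{\ell=1}^{\ell_j}\big(\nabla f_j(a_\ell^k)-\nabla f_j(a_{\ell-1}^k)\big)\Big], \tag{7}$$

where $r^k=\sum_jp_j^k\big(\nabla f_j(y^k)-\nabla f_j(a_{\ell_j}^k)\big)$.

*The slabs.* Let $K$ be the intersection of the following three families.

(i) For each cut iteration $k$, take $|\langle r^k,\xi\rangle|\le\rho^k/2$. Here $\rho^k>0$ because $g^k\ne0$. By (6) with $\ell=\ell_j$, the ratio is at most $1/2$. This family costs at most $0.05N$.

(ii) For each $j$, take $|\langle\nabla f_j(x^*),\xi\rangle|\le\eta/8$. By (4), $N\ge320$, so $8\sigma\le R$. This family costs at most $m\Lambda_\eta$.

(iii) Fix $j$ and $1\le\ell\le\ell_j$, and put $h=\ell_j-\ell$. Let $(b,b')$ be a value taken by $(a_{\ell-1}^k,a_\ell^k)$ in some cut iteration. Let $\underline\rho$ be the smallest $\rho_j^k$ over the cut iterations with this value. Take

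$$|\langle\nabla f_j(b')-\nabla f_j(b),\xi\rangle|\le2^{-h}\underline\rho/8.$$

Applying (6) at levels $\ell-1$ and $\ell$, in an iteration attaining $\underline\rho$, gives

$$\sigma\|\nabla f_j(b')-\nabla f_j(b)\|\le\tfrac34\,2^h\underline\rho.$$

The ratio is thus at most $6\cdot4^h$, and the cost is at most $2.2+1.4h$. The pair changes only when one of its entries does, so it takes at most $\frac32\,2^\ell$ values. The slabs of this family that belong to piece $j$ cost at most

$$\frac32\,2^{\ell_j}\sum_{h\ge0}2^{-h}(2.2+1.4h)\le11\cdot2^{\ell_j}.$$

*Lower bound.* Let $\xi\in K$ and let $k$ be a cut iteration. Using (7) and $\eta/8\le\rho_j^k/4$,

$$|\langle g^k,\xi\rangle|\le\frac{\rho^k}2+\sum_jp_j^k\Big(\frac{\rho_j^k}4+\frac{\rho_j^k}8\sum_{h\ge0}2^{-h}\Big)=\rho^k.$$

By Lemma 3, $x^*+\xi$ satisfies the cut. Hence $x^*+K\subset P$. Lemma 1 and (4) now yield

$$-\log\gamma(P)\le0.1N+0.05N+m\Lambda_\eta+11\sum_j2^{\ell_j}\le0.22N,$$

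which contradicts (5). □

### 2.1 Complexity analysis

For $\epsilon>0$, define $\mathcal N(\epsilon)$ as the positive solution $t$ of

$$t=\sum_{j=1}^m\frac{\epsilon}{\phi_j(\epsilon\sqrt t/R)}. \tag{8}$$

It exists and is unique, because the right side decreases continuously from $\infty$ to $0$. We write $\mathcal N=\mathcal N(\epsilon)$ for the target accuracy. Two consequences of (3) will be used:

$$\mathcal N(\lambda\epsilon)\le\frac{\mathcal N(\epsilon)}{\sqrt\lambda}\quad(\lambda\ge1), \tag{9}$$

$$\sum_j\frac{\eta}{\phi_j\big(\eta\sqrt N/(36R)\big)}\le\frac{1296\,\mathcal N(\eta)^2}{N}\quad\text{if }N\ge1296\,\mathcal N(\eta). \tag{10}$$

For (9), replace $\epsilon$ by $\lambda\epsilon$ in (8) and set $t=\mathcal N(\epsilon)/\sqrt\lambda$. The argument of each $\phi_j$ is multiplied by $\lambda^{3/4}$, so the right side is at most $t$. For (10), apply (3) with $\lambda^2=N/(1296\,\mathcal N(\eta))$.

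We consider two choices of the parameters, both of which satisfy (2):

- **Rule U** (universal): $J=\lfloor\log_2(N/20)\rfloor$ and $w_\ell=2^{\ell-1}/J$.
- **Rule E** (equal pieces): $J=\lfloor\log_2(N/(320m))\rfloor$ and $w_\ell=4^{\ell-1}2^{-J}$.

**Lemma 5.** *Suppose that Assumption 1 holds, $\|x^*-x^0\|\le R$, $f(a)\le f^*+2\eta$, and $N\ge640\,m\Lambda_\eta$. Algorithm 1 returns a point at which $f\le f^*+\eta$ in each of the following cases:*

*(a) Rule U is used and $N\ge1300\,\mathcal N(\eta)\sqrt{\log_2N}$;*

*(b) Rule E is used, $\omega_1=\dots=\omega_m$, and $N\ge1300\,\mathcal N(\eta)$.*

*Proof.* In both cases $J\ge1$ and $N\ge20\cdot2^J$, so it remains to verify (4). Put $\tau=\eta\sqrt N/(36R)$.

(a) The first condition in (4) reads $2^{\ell_j}\ge J\eta/\phi_j(\tau)$. Let $\ell_j$ be the least nonnegative integer satisfying it. By (10),

$$\sum_j2^{\ell_j}\le m+\frac{2592\,J\,\mathcal N(\eta)^2}{N}\le m+\frac N{320}.$$

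Since $160(m\Lambda_\eta+m)\le N/2$, the second condition in (4) follows. It also gives $2^{\ell_j}\le N/160<2^J$, so $\ell_j\le J$.

(b) Take $\ell_j=J$ for all $j$. The first condition in (4) reads $2^J\ge2\eta/\phi_1(\tau)$. By (10),

$$\frac{2\eta}{\phi_1(\tau)}\le\frac{2592\,\mathcal N(\eta)^2}{mN}\le\frac N{640m}\le2^J.$$

The second condition holds because $160\,m\Lambda_\eta\le N/4$ and $160\,m2^J\le N/2$. □

To reach the target accuracy from $x^0$, we apply Algorithm 1 repeatedly under the following hypothesis.

**Assumption 2.** *Problem (1) has a minimizer $x^*$ with $\|x^*-x^0\|\le R$. Moreover, $\|\nabla f_j(x^0)\|\le G$ and $\|\nabla f_j(x^*)\|\le G$ for all $j$.*

Recall that $\Lambda=1+\log_+(GR/\epsilon)$.

---

**Algorithm 2** Successive halving of the gap

Let $x^0$, $R$, $\epsilon$ and an integer $T$ be given.

**Step 1:** Obtain $g^0\in\partial f(x^0)$. If $R\|g^0\|\le\epsilon$, return $x^0$. Otherwise, set $I=\lceil\log_2(R\|g^0\|/\epsilon)\rceil$ and $a\leftarrow x^0$.

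**Step 2:** For $i=I-1,\dots,0$, replace $a$ by the output of Algorithm 1 with

$$\eta=2^i\epsilon,\qquad N=N_i=\big\lceil T\max\{2^{-i/2},1/I\}\big\rceil.$$

**Step 3:** Return $a$.

---

**Theorem 6.** *There is an absolute constant $C$ with the following property. Suppose that Assumptions 1 and 2 hold and that one of these conditions is met:*

*(a) Rule U is used and $T\ge C\big(m\Lambda^2+\mathcal N\sqrt{\log(2+\mathcal N)}\big)$;*

*(b) Rule E is used, $\omega_1=\dots=\omega_m$, and $T\ge C(m\Lambda^2+\mathcal N)$.*

*Then Algorithm 2 makes at most $5T$ oracle calls and returns $x$ with $f(x)-f^*\le\epsilon$.*

*Proof.* Convexity gives $f(x^0)-f^*\le R\|g^0\|$. This settles the case in which Step 1 returns. Otherwise, the initial gap is at most $2^I\epsilon$, and $\|g^0\|\le G$ implies $I\le1.5\Lambda$.

For $C$ large enough, $T\ge960\,m\Lambda^2$. In addition, $T\ge1300\,\mathcal N\sqrt{\log_2T}$ in case (a), and $T\ge1300\,\mathcal N$ in case (b). For every $i$, we have

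$$N_i\ge T/I\ge640\,m\Lambda,\qquad2^{-i/2}T\le N_i\le T.$$

Since $\Lambda_\eta\le\Lambda$ and $\mathcal N(2^i\epsilon)\le2^{-i/2}\mathcal N$ by (9), Lemma 5 applies at each stage. By induction, the gap after stage $i$ is at most $2^i\epsilon$. The number of calls is at most

$$1+\sum_{i=0}^{I-1}\big(2^{-i/2}T+T/I+1\big)\le4.5T+I+1\le5T.\qquad\square$$

**Remark 1.** The budget $T$ need not be known. Run Algorithm 2 for $T=1,2,4,\dots$, skip any run in which some stage would have $J<1$, and keep the best point. The executed runs have $N_i\ge40$ and cost $\mathcal O(T)$ calls each. Thus the best point is an $\epsilon$-minimizer after the number of calls in Theorem 6, up to a constant factor. With Rule U, only $R$ and $\epsilon$ are used.

**Remark 2.** Equation (8) is explicit in the cases of most interest.

- If all exponents equal $1$, then
$$\mathcal N=R\Big(\sum_{i,j}L_{ij}/\epsilon\Big)^{1/2}.$$
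For one block and $m$ pieces with $L$-Lipschitz gradients, this is $\sqrt{mLR^2/(2\epsilon)}$.

- If $q=1$, write $L_j,\beta_j$ for the constants. The optimal bound for piece $j$ alone is of order $M_j=(L_jR^{1+\beta_j}/\epsilon)^{2/(1+3\beta_j)}$ [15], and $\mathcal N$ solves
$$\sum_{j=1}^m\Big(\frac{M_j}{\mathcal N}\Big)^{(1+3\beta_j)/(2\beta_j)}=1.$$
The individual complexities therefore combine as in an $\ell_2$ norm for Lipschitz gradients, and as in an $\ell_\infty$ norm when the exponents tend to zero.

- If all $L_{ij}=L$ and all $\beta_{ij}=\beta$, then
$$\mathcal N=m^{\frac{2\beta}{1+3\beta}}\,q^{\frac{1+\beta}{1+3\beta}}\Big(\frac{LR^{1+\beta}}{\epsilon}\Big)^{\frac2{1+3\beta}}.$$

The next result allows a direct comparison with [11, 19].

**Corollary 7.** *Suppose that every piece has an $L$-Lipschitz gradient, that the solution set $X^*$ is nonempty, and that*

$$f(x)-f^*\ge\frac\mu2\operatorname{dist}(x,X^*)^2\qquad\text{for all }x.$$

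*Let $G$ bound the gradients of the pieces on $X^*$, and let $\Delta\ge\max\{2\epsilon,f(x^0)-f^*\}$. Given $m,L,\mu,G,\Delta$, an $\epsilon$-minimizer can be found with*

$$\mathcal O\Big(\big(m\Lambda'+\sqrt{mL/\mu}\big)\log\frac\Delta\epsilon\Big)$$

*oracle calls, where $\Lambda'=1+\log_+(2G/\sqrt{\mu\epsilon})$.*

*Proof.* If $f(a)-f^*\le2\eta$, some minimizer lies within $R=2\sqrt{\eta/\mu}$ of $a$. Run Algorithm 1 with Rule E and center $x^0=a$. Here $\mathcal N(\eta)=\sqrt{2mL/\mu}$, and $\Lambda_\eta\le\Lambda'$ for $\eta\ge\epsilon$. By Lemma 5(b), the gap is at most $\eta$ after $\mathcal O(m\Lambda'+\sqrt{mL/\mu})$ calls. Repeat for $\eta=2^i\epsilon$, with $i$ decreasing from $\lceil\log_2(\Delta/\epsilon)\rceil-1$ to $0$. □

### 2.2 Practical aspects

**Computing the centers.** The measure $\gamma$ factors over the span of the cut normals and its orthogonal complement. The conditional mean in Step 1 is therefore an integral in at most $N$ variables, whatever the value of $n$. Step 1 asks for the fraction $1/3$, rather than $1/e$, so that means estimated by sampling can be used, as in [3]. We do not analyze the arithmetic cost, and we report no numerical tests. The constants above have not been optimized.

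**The role of the blocks.** The method uses full subgradients. The blocks enter only through Lemma 2, so the upper bounds remain valid if each piece has its own unknown partition of the variables.

## 3 Lower complexity bounds

In this section $\Phi=\max$ and $x^0=0$. We allow a more general oracle. At a point $x$, a *piece oracle* returns an index $j$, together with $f_j(x)$ and $\nabla f_j(x)$. The index may be chosen by any measurable rule depending on the instance and on the history. For example, the method may request it. Choosing an active index gives a subgradient oracle for $f$ that also names the active piece.

Set

$$Q=\max\{m-1,\lfloor\mathcal N/320\rfloor\},$$

and assume $Q\ge1$. Let each block have at least $md$ variables. Select disjoint subvectors $x_{i1},\dots,x_{im}\in\mathbb R^d$ of block $i$. The pieces will have the form

$$f_j(x)=\psi_j(A_jx),\qquad A_jx=\sum_{i=1}^qc_{ij}x_{ij},\qquad\sum_{i=1}^qc_{ij}^2=1.$$

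Thus $A_jA_j^T=I$, and $A_jA_{j'}^T=0$ for $j\ne j'$.

**Lemma 8.** *There are coefficients $c_{ij}$, integers $K_j\ge0$ with $\sum_jK_j=Q$, and a number $\kappa>0$, all independent of $d$, with the following property. To any unit vectors $v_{jt}\in\mathbb R^d$, $1\le t\le K_j$, one can associate convex differentiable pieces, $f_j$ depending only on $v_{j1},\dots,v_{jK_j}$, such that:*

*(a) Assumption 1 holds, and $\|\nabla f_j\|\le4\epsilon\sqrt{m+\mathcal N}/R$ everywhere;*

*(b) if $|\langle v_{jt},v_{jt'}\rangle|\le\kappa$ for all $j$ and $t\ne t'$, then $f^*=0$ is attained at a point of norm at most $R$;*

*(c) if $0\le t<K_j$ and*

$$|\langle v_{jt'},A_jx\rangle|\le\kappa\|A_jx\|\qquad\text{for all }t'>t, \tag{11}$$

*then $f_j(x)>\epsilon$, and the value and gradient of $f_j$ at $x$ agree with those of a function $f_j^{[t+1]}$ built from $v_{j1},\dots,v_{j,t+1}$ alone.*

*Proof.* Whenever $K_j=0$, we take $f_j\equiv0$.

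*Case 1: $Q=m-1$.* Take $K_m=0$, $K_j=1$ for $j<m$, and $A_jx=x_{1j}$. Put $r=R/\sqrt m$ and $\tau=3\epsilon/r$. Choose

$$0<\lambda<\min\{\epsilon,\ \epsilon/r,\ \min_{i,j}L_{ij}/2\},\qquad\kappa=\lambda/\tau,$$

and define, for $j<m$,

$$\psi_j(y)=2\epsilon+\tau\langle v_{j1},y\rangle+\lambda\big(\sqrt{1+\|y\|^2}-1\big).$$

The linearization error of $\psi_j$ along a step $s$ is at most $\lambda\min\{2\|s\|,\|s\|^2/2\}$. This is at most $2\lambda\|s\|^{1+\beta}$ for every $\beta\in(0,1]$. The gradient has norm at most $\tau+\lambda\le4\epsilon/r$. This proves (a).

We have $\psi_j(-rv_{j1})\le2\epsilon-\tau r+\lambda r\le0$, and $f\ge f_m=0$. So $-r\sum_{j<m}A_j^Tv_{j1}$ is a minimizer, which proves (b).

Under (11), $\psi_j(A_jx)\ge2\epsilon-\lambda>\epsilon$. This proves (c), with $f_j^{[1]}=f_j$.

*Case 2: $Q>m-1$.* Now $Q=\lfloor\mathcal N/320\rfloor$ and $\mathcal N\ge320m$. Put

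$$\tau=\frac{\epsilon\sqrt{\mathcal N}}{4R},\qquad\delta_j=\phi_j(4\tau),\qquad c_{ij}=\frac{\omega_{ij}(\delta_j)}{4\tau}.$$

By (8), $\sum_j\epsilon/\delta_j=\mathcal N$. Hence $\sum_j\lfloor\epsilon/(2\delta_j)\rfloor\ge\mathcal N/2-m\ge Q$, and we can choose integers $0\le K_j\le\epsilon/(2\delta_j)$ with sum $Q$. Let

$$R_1=2R+\frac{4\epsilon}\tau,\qquad\kappa=\min\Big\{\frac1{4Q},\ \frac{\min_j\delta_j}{2\tau R_1}\Big\}.$$

Fix $j$ with $K_j\ge1$, and write $\delta=\delta_j$. Note that $\delta\le\epsilon/2$. With $b_t=3\epsilon-2t\delta\in[2\epsilon,3\epsilon)$, define

$$h(y)=\max\Big\{0,\ \max_{t\le K_j}\big(b_t+\tau\langle v_{jt},y\rangle\big),\ 2\tau(\|y\|-R)\Big\},$$

$$\psi_j(y)=\min_{y'}\Big\{h(y')+\frac{2\tau^2}\delta\|y'-y\|^2\Big\}.$$

The function $h$ is convex and $2\tau$-Lipschitz. Its Moreau envelope $\psi_j$ is therefore convex and $2\tau$-Lipschitz, with a $(4\tau^2/\delta)$-Lipschitz gradient, and

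$$\max\{0,h-\delta/2\}\le\psi_j\le h.$$

The minimizing $y'$ lies in the closed ball $B_y$ of radius $\delta/(2\tau)$ about $y$. Consequently, two convex $2\tau$-Lipschitz functions that agree on $B_y$ have envelopes with the same value and gradient at $y$.

To prove (a), note that a step $s$ in block $i$ moves $A_jx$ by at most $c_{ij}\|s\|$. With $u=\omega_{ij}(\delta)\|s\|/(2\delta)$,

$$D_j(x+U_is,x)\le\min\{2\delta u,\ \delta u^2/2\}\le2\delta u^{1+\beta_{ij}}\le L_{ij}\|s\|^{1+\beta_{ij}}.$$

The gradient bound follows from $\|\nabla f_j\|\le2\tau$.

For (b), put $r=4\epsilon/\tau$, $y_j=-r\sum_tv_{jt}$, and $x^*=\sum_jA_j^Ty_j$. Since $\kappa\le1/(4Q)$,

$$\tau\langle v_{jt},y_j\rangle\le-\tfrac34\tau r=-3\epsilon,\qquad\|x^*\|^2=\sum_j\|y_j\|^2\le\tfrac54r^2Q\le R^2.$$

Thus every piece vanishes at $x^*$. All pieces are nonnegative, so $x^*$ is a minimizer.

For (c), let $y=A_jx$, and build $f_j^{[t+1]}$ by deleting from $h$ the affine terms with index above $t+1$. There are two possibilities.

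- If $\|y\|\le R_1$, then (11) gives $\tau|\langle v_{jt'},y\rangle|\le\delta/2$ for $t'>t$. Throughout $B_y$, each of these affine terms is within $\delta$ of $b_{t'}$. The offsets decrease by $2\delta$, so term $t+1$ dominates all later ones on $B_y$. Moreover, $\psi_j(y)\ge b_{t+1}-\delta>\epsilon$.
- If $\|y\|>R_1$, every affine term is at most $3\epsilon+\tau\|y\|+\delta/2$ on $B_y$. The norm term is at least $2\tau(\|y\|-R)-\delta$ there, which is larger. Moreover, $\psi_j(y)\ge8\epsilon-\delta/2>\epsilon$.

In both situations the deletion leaves $h$ unchanged on $B_y$, which proves (c). □

**Theorem 9.** *Fix $m,q,R,\epsilon$ and the constants in Assumption 1. There is $d$ such that the following holds whenever every block has at least $md$ variables. For every randomized method that makes fewer than $Q$ calls to a piece oracle, there is an instance of (1) with $\Phi=\max$, satisfying Assumptions 1 and 2 with $G=4\epsilon\sqrt{m+\mathcal N}/R$, on which the output $\hat x$ obeys*

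$$\Pr\big(f(\hat x)-f^*>\epsilon\big)\ge\frac12.$$

*Proof.* Choose the vectors in Lemma 8 independently and uniformly on the unit sphere. We may assume that the method makes exactly $Q-1$ calls and is defined for every sequence of answers. Fix its random seed.

For each sequence of indices $(j_1,\dots,j_{Q-1})$, define an auxiliary run as follows. At call $k$, let $j=j_k$, and let $t$ be the number of earlier occurrences of $j$. Answer with $j$ and with the value and gradient of $f_j^{[t+1]}$, or of $f_j$ if $t\ge K_j$. In this run, each query point, and also the output, is independent of all vectors not used in earlier answers.

If $v$ is uniform on the sphere and independent of $y$, Chebyshev's inequality gives

$$\Pr\big(|\langle v,y\rangle|>\kappa\|y\|\big)\le\frac1{d\kappa^2}.$$

Take a union bound over the $m^{Q-1}$ auxiliary runs, their $Q$ points, and the $Q$ vectors, and also over all pairs of vectors. For $d\ge4m^{Q-1}Q^2/\kappa^2$, with probability at least $1/2$ both of the following hold:

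- the hypothesis of Lemma 8(b);
- condition (11) at every point of every auxiliary run and for every $j$, with $t$ the number of earlier occurrences of $j$ in that run.

On this event, Lemma 8(c) and induction show that the actual run coincides with the auxiliary run of its own index sequence. Since $\sum_jK_j=Q$, some index $j$ occurs fewer than $K_j$ times. Lemma 8(c) then gives $f(\hat x)\ge f_j(\hat x)>\epsilon$, while $f^*=0$.

Finally, average over the seed. There is a fixed choice of vectors for which the event has probability at least $1/2$. That choice satisfies the hypothesis of Lemma 8(b), so it is an admissible instance. □

Combining Theorems 6 and 9 gives our main conclusion.

**Corollary 10.** *Consider the finite maxima satisfying Assumptions 1 and 2, with sufficiently large blocks and $G\ge4\epsilon\sqrt{m+\mathcal N}/R$. Suppose that $\mathcal N\ge320$. The worst-case number of subgradient oracle calls needed to find an $\epsilon$-minimizer with probability at least $2/3$ lies between*

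$$c\,(m+\mathcal N)\qquad\text{and}\qquad C\big(m\Lambda^2+\mathcal N\sqrt{\log\mathcal N}\big),$$

*where $c,C>0$ are absolute constants. If, in addition, the pieces share their constants and $\mathcal N\ge m\Lambda^2$, it is $\Theta(\mathcal N)$. Both upper bounds are attained by deterministic methods.*

## 4 Conclusions

For convex pieces and large blocks, we determined the oracle complexity of minimizing a hidden finite maximum under block Hölder continuity, up to logarithmic factors. The block descent bounds of the pieces add up, and their sum is balanced against the bound for the subgradient method. For $m$ pieces with $L$-Lipschitz gradients, the complexity is $\Theta(\sqrt{mLR^2/\epsilon})$ in the range described in Corollary 10. The hard instances place the pieces on disjoint variables. Thus sharing variables, and hiding which piece is active, cost at most logarithmic factors more than this separable case.

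Several questions remain open:

1. Can the factor $\sqrt{\log\mathcal N}$ for unequal constants, and the factor $\Lambda^2$ in the additive term, be removed?
2. Can a bundle method based on quadratic subproblems attain the same bounds?
3. Does the square-root dependence on $m$ extend to the wider piecewise smooth class of [11, 19]? Our proof uses global convexity of each piece in Lemma 2.
4. What is the corresponding complexity for nonconvex pieces, or when only partial gradients are available?
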